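# The Price of Pooling: What Clustering Gives Up Against Weighting for Many Small Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor for a small target dataset can borrow from many shifted sources either by weighting them or by pooling a chosen subset. Clustered Transfer Residual Learning (CTRL) deliberately pools. We ask how much this choice can cost, measured by the risk of the best cluster divided by the risk of the best weights.

If shifts away from the target are nonnegatively correlated, we find the exact worst-case ratio for every vector of sample sizes. For $M$ equally sized locations it is $1+\frac13+\dots+\frac1{2M-1}$. If shifts can cancel, the worst-case ratio for equal sizes is $(\kappa(1+\kappa)^2M/16)^{1/3}+O(1+\kappa)$ as $M\to\infty$, where $\kappa$ bounds each source's shift variance relative to its sampling variance. Averaging $k$ clusters lowers the ratio to $\Theta(M^{1/(2k+1)})$, and to $\Theta(\log M)$ once $k$ exceeds the rank of the shift. Finally, one convex program and a rounding step find a cluster within a factor $1+\kappa$ of the best one, and every smaller factor is NP-hard.

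## 1 Introduction

Training data often come from many locations, each too small to support its own model. In refugee resettlement, for example, employment must be predicted separately for every host region, and some regions have only a few dozen records. Such a region has to borrow from others whose distributions differ from its own.

There are two standard ways to borrow. *Weighting* gives each source its own coefficient. *Pooling* picks a cluster of sources and treats all their rows alike. Jain, Rothenhäusler, Bansak and Paulson [1] build CTRL on pooling, because many learners behave poorly on reweighted data. They derive the excess risk of a given cluster under random distribution shift, and they search for a good cluster with a mixed-integer heuristic.

This leaves a basic question: **how much worse is the best cluster than the best weights?** There are exponentially many clusters, so one might expect some cluster to imitate any useful weight vector. We show that this is nearly true when borrowing only averages out noise. It fails by a polynomial factor when borrowing relies on shifts that cancel. If a few sources offset the common shift of many, weighting can amplify the few, whereas pooling must discard most of the many.

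## 2 Contributions

We call the ratio of the two risks the *price of pooling*. Each of our four results has an upper bound and a matching lower bound.

1. *Aligned shifts.* Without negative correlations, we give the exact worst-case price for arbitrary sample sizes. It is at most logarithmic, and a ranked list of sources achieves it (Proposition 1).
2. *Cancelling shifts.* In general the worst-case price grows like $M^{1/3}$. For equal sizes we determine it up to an additive term that does not grow with $M$ (Proposition 2).
3. *Ensembles of clusters.* We determine the order of the price for every fixed number of clusters and every fixed rank of the shift (Proposition 3).
4. *Cluster search.* The best approximation factor achievable in polynomial time is exactly $1+\kappa$, unless P = NP (Proposition 4).

## 3 Related Work

*Random distribution shift.* Jeong and Rothenhäusler [2] derive optimal source weights. Zhang and Rothenhäusler [3] incorporate sampling noise and use the result to plan data collection. Both papers find empirically that weighting beats pooling all the data. The analysis in [1] covers one fixed cluster. None of these bounds the gap between the best cluster and the best weights.

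*Multi-source estimation.* Blanchard, Fermanian and Marienwald [4] learn convex combinations of sample means. Donahue and Kleinberg [5] compute pooled and weighted risks for independently drawn location parameters. Chakraborty and Maity [6, Theorem 2] show that pooling a subset is minimax rate-optimal when only the magnitudes of the biases are known. Proposition 2 shows that this optimality does not hold instance by instance, where the directions of the biases matter.

*Subset averaging.* The closest work we know is in forecast combination. Elliott [7] and Elliott and Liao [8] bound the gain from optimal weights on restricted covariance classes. The latter find that, when the gain is large, it is best to drop some forecasts and average the rest. Cyffers and Ziani [9] compare thresholding with affine estimators under heterogeneous privacy budgets. To our knowledge, the exact constant for all sample sizes, the polynomial laws and the approximation threshold are new.

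*Techniques.* Our proofs use several known tools:

- level-set rounding with logarithmic loss [10, 11];
- randomized rounding and conditional expectations [12];
- truncation of large weights, as in importance and rejection sampling [13, 14];
- Carathéodory-type sparsification, used for data selection in [15];
- the encoding of Label Cover by vectors [16].

The truncation tradeoff in [13, 14] already suggests the exponent in the upper bound of Proposition 2.

## 4 Methodology

### 4.1 Preliminaries

There are $M$ locations with sizes $n_1,\dots,n_M>0$, and location 1 is the target. Write $n(C)=\sum_{m\in C}n_m$ and $N=\sum_m n_m$. A *shift matrix* $\Sigma$ is a positive semidefinite $M\times M$ matrix whose first row is zero. Put $\|z\|_\Sigma^2=z^\top\Sigma z$. The risk of a weight vector $\beta$ in the probability simplex $\Delta$ is

$$R(\beta)=\|\beta\|_\Sigma^2+\sum_m\frac{\beta_m^2}{n_m}.\tag{1}$$

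A *cluster* is a set $C$ of locations containing the target. It induces the weights $\beta(C)_m=n_m\mathbf 1\{m\in C\}/n(C)$, so its risk is

$$R(C)=\|\beta(C)\|_\Sigma^2+\frac1{n(C)}.$$

All our results are statements about (1), which arises in two models.

- **Random shift.** In [1, Appendix B], source $m$ multiplies the probabilities of $K$ cells by positive random weights $W^m$, which we normalize to mean one. Let $\Sigma^W$ be their covariance and let $K/n_m\to c_m$. For a learner with fixed leaves, $K$ times the excess risk of cluster $C$ has a limit law with mean proportional to $\beta(C)^\top\Sigma^W\beta(C)+\sum_m c_m\beta(C)_m^2$. Up to scale, this is (1). The central limit theorem behind it [3, Lemma 1] applies equally to any fixed $\beta$.
- **Mean estimation.** For independent samples with mean vectors $\mu_m$ and unit total noise variance, (1) is the exact finite-sample risk of the weighted mean [4]. Here $\Sigma$ is the Gram matrix of the vectors $\mu_m-\mu_1$.

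Every shift matrix occurs in the random shift model. If $\Sigma$ is the Gram matrix of vectors $v_m$, take $W^m=1+\delta\langle v_m,\xi\rangle$, where $\xi$ has independent random signs and $\delta$ is small, and take $c_m=\delta^2/n_m$. This multiplies all risks by the same constant.

Define

$$R_{\rm pool}=\min_C R(C),\qquad R_{\rm wt}=\min_{\beta\in\Delta}R(\beta),\qquad \rho=R_{\rm pool}/R_{\rm wt}.$$

The shift has *strength at most $\kappa$* if $n_m\Sigma_{mm}\le\kappa$ for all $m$. Throughout, $V=1+\kappa$. Constant $\kappa$ means that shift and sampling error are of the same order, which is the regime of [1].

### 4.2 From Weights to Clusters

A cluster's sampling variance equals the largest weight it puts on a single row. This suggests penalizing the largest per-row weight and then rounding.

**Lemma 1 (Rounding).** *Let the shift have strength at most $\kappa$, and let $\beta\in\Delta$ satisfy $\beta_m\le tn_m$ for all $m$. Then a cluster with*
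$$R(C)\le\|\beta\|_\Sigma^2+Vt$$
*can be computed deterministically in $O(M^2)$ arithmetic operations.*

The proof is in Appendix A. The lemma gives the following procedure.

**Algorithm 1: Cap and Round**

1. **Input:** sizes $n_m$, shift matrix $\Sigma$, strength bound $\kappa$.
2. Minimize $\|\beta\|_\Sigma^2+Vt$ over $\beta\in\Delta$ and $t$, subject to $\beta_m\le tn_m$ for all $m$.
3. **Return** the cluster that Lemma 1 produces from the minimizer.

## 5 Theoretical Results

### 5.1 Aligned Shifts

Call the shift *aligned* if every entry of $\Sigma$ is nonnegative. Equivalently, the squared distances $d_{mm'}=\Sigma_{mm}+\Sigma_{m'm'}-2\Sigma_{mm'}$ satisfy $d_{mm'}\le d_{m1}+d_{1m'}$. This covers independent shifts and the model of [5]. It also covers shifts that accumulate independent increments along a tree, such as a regional hierarchy.

**Proposition 1 (Exact price under aligned shifts).** *Order the sources so that $n_2\le\dots\le n_M$. Let $N_i=n_1+\dots+n_i$, $N_0=0$ and*
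$$H=\sum_{i=1}^M\frac{n_i}{N_i+N_{i-1}}.$$

*(a) Every aligned shift has $\rho\le H\le1+\frac12\ln(N/n_1)$. If locations are ranked by their optimal weight per row, with the target first, some initial segment has risk at most $HR_{\rm wt}$.*

*(b) For every vector of sizes, some diagonal $\Sigma$ has $\rho=H$.*

*(c) Every aligned shift of strength at most $\kappa$ has $\rho\le3+\frac12\ln(1+\kappa)$. For every $\kappa$, some such instance has $\rho\ge\frac12\ln(1+\kappa)$.*

The proof is in Appendix B. Part (a) supports the form of CTRL's final step, which searches over initial segments of a ranking, and it identifies a ranking that provably works. The Swiss data in [1] have about 30,000 rows, and the smallest canton has about 50. Under aligned shifts, the price there is at most about 4.2 for every canton.

### 5.2 Cancelling Shifts

Alignment fails when sources lie on opposite sides of the target, as they do along a geographic trend.

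**Proposition 2 (Cube-root law).** *Let the shift have strength at most $\kappa$, and let $\Sigma_{mm}\le\tau^2$ for all $m$. Put $\Gamma=(N\tau^2V^2/16)^{1/3}$. Then, for arbitrary sizes,*
$$\rho\le\Gamma+2\kappa+6.$$
*For equal sizes $n$, take $\tau^2=\kappa/n$, so that $\Gamma=(\kappa(1+\kappa)^2M/16)^{1/3}$. For every $M$ and $\kappa>0$, some shift of strength at most $\kappa$ has*
$$\rho\ge\min\{\Gamma-4\kappa-4,\;M/3\}.$$

The proof is in Appendix C. For equal sizes, the worst-case price is therefore $(1+o(1))\Gamma$ whenever $\kappa M\to\infty$ and $\kappa=o(M^{2/3})$. It diverges even when every source's shift is a small fixed fraction of its sampling noise. In that regime, Proposition 1(c) bounds the aligned price by a constant.

The proof also gives a bound that does not involve $M$. With equal sizes, if weighting improves on the local model by a factor $G$, then some cluster improves on it by a factor of at least $G^{2/3}/(8V)$. The lower bound construction shows that the exponent $2/3$ is optimal.

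### 5.3 Ensembles of Clusters

A practitioner who can train only unweighted models can still fit $k$ clusters and average their predictions. A *$k$-ensemble* is a convex combination of at most $k$ vectors $\beta(C)$, where the clusters may overlap. Let $\rho_k$ be the smallest risk of a $k$-ensemble divided by $R_{\rm wt}$.

**Proposition 3 (Price of $k$ clusters).** *Fix integers $k,d\ge1$ and $\kappa>0$, and let the sizes be equal. As $M\to\infty$, the supremum of $\rho_k$ over shifts of strength at most $\kappa$ and rank at most $d$ is*
$$\Theta\big(M^{1/(2k+1)}\big)\quad\text{if }k\le d,\qquad\qquad\Theta(\log M)\quad\text{if }k>d.$$
*Moreover, $\rho_k\le16VM^{1/(2k+1)}$ for every rank, and rank at most $d$ implies $\rho_{d+1}\le2+\frac12\ln M$ for every strength.*

The proof is in Appendix D. If $d$ latent factors drive the shift, then $d+1$ pooled fits are necessary and sufficient to rule out a polynomial loss.

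## 6 Runtime

CTRL avoids refitting a model for each candidate cluster, but its search over clusters remains combinatorial. The next result settles how well this search can be done when $\Sigma$ is known and cluster size is unrestricted. Inputs are rational.

**Proposition 4 (Approximation threshold).** *Fix a rational $\kappa>0$ and consider shifts of strength at most $\kappa$.*

*(a) Algorithm 1 runs in polynomial time, and its output $\hat C$ satisfies*
$$R(\hat C)\le\min_C\Big\{R(C)+\frac{\kappa}{n(C)}\Big\}\le(1+\kappa)R_{\rm pool}.$$

*(b) For every $\varepsilon\in(0,\kappa]$, approximating $R_{\rm pool}$ within a factor $1+\kappa-\varepsilon$ is NP-hard, even for equal sizes.*

The proof is in Appendix E. The guarantee tolerates estimation error. Suppose Algorithm 1 receives a shift matrix of strength at most $\kappa$ that is entrywise within $\varepsilon$ of $\Sigma$. Every risk then changes by at most $\varepsilon$, so (a) holds with an additional $2\varepsilon$.

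## 7 Discussion and Conclusion

Pooling is a nearly lossless substitute for weighting when shifts are aligned. When shifts cancel, it can lose a factor of order $M^{1/3}$ however well the cluster is chosen, and a small ensemble of clusters recovers much of that loss.

These results have limits. They compare oracle risks, so they leave out the cost of learning $\Sigma$, which can be substantial [4, 6]. They do not model the difficulties with reweighted learners reported in [1], and we ran no experiments. Proposition 3 and the sharpness of Proposition 2 are proved for equal sizes, and the cube-root term dominates only for large $M$. Finally, CTRL caps the cluster size. Our lower bounds on the price remain valid under such a cap, but our upper bounds need large clusters to be allowed.

## Appendix A: Proof of Lemma 1

Let $\Lambda=\|\beta\|_\Sigma^2+Vt>0$. Draw independent $Z_m\sim\text{Bernoulli}(\beta_m/(tn_m))$, and put $B_m=tn_mZ_m$ and $S=\sum_mB_m$. Then $EB_m=\beta_m$ and $\operatorname{Var}B_m\le tn_m\beta_m$. Hence $ES=1$ and

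$$E\|B\|_\Sigma^2\le\|\beta\|_\Sigma^2+t\sum_mn_m\Sigma_{mm}\beta_m\le\|\beta\|_\Sigma^2+\kappa t.$$

The quadratic polynomial $F(Z)=\|B\|_\Sigma^2+tS-2\Lambda S$ therefore has $EF\le-\Lambda$. Fix the $Z_m$ one at a time without increasing the conditional expectation of $F$. Each step takes $O(M)$ operations, and the final vector has $F\le-\Lambda<0$.

The set $C=\{m:Z_m=1\}$ is thus nonempty. Since $S=tn(C)$,

$$S^2R(C)=\|B\|_\Sigma^2+tS\le\Lambda(2S-1)\le\Lambda S^2.$$

If $C$ omits the target, add it. The first row of $\Sigma$ is zero, so neither term of $R(C)$ increases. ∎

## Appendix B: Proof of Proposition 1

Let $A_{mm'}=n_mn_{m'}\Sigma_{mm'}+n_m\mathbf 1\{m=m'\}$. This matrix has nonnegative entries, and $\mathbf 1_C^\top A\mathbf 1_C=n(C)^2R(C)$.

Let $\beta^*$ be the optimal weights and put $x_m=\beta_m^*/(n_mR_{\rm wt})$, so that $n^\top x=1/R_{\rm wt}$. The optimality conditions on $\Delta$ say that $(Ax)_m\ge n_m$, with equality whenever $x_m>0$. Since $(Ax)_m\ge n_mx_m$, every $x_m\le1$. Since $(Ax)_1=n_1x_1$, we have $x_1=1$.

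Let $y$ be obtained from $x$ by setting any subset of the coordinates to zero. Then

$$y^\top Ay\le y^\top Ax=n^\top y.\tag{2}$$

Suppose $y_1=1$. For $t\in[0,1)$, the level set $S_t=\{m:y_m>t\}$ is a cluster. Let $\nu(t)=n(S_t)$ and $r=\min_tR(S_t)$. We have

$$y_my_{m'}\ge\min(y_m,y_{m'})^2=\int_0^12t\,\mathbf 1\{m,m'\in S_t\}\,dt.$$

Multiplying by $A_{mm'}\ge0$, summing, and using (2) gives

$$r\int_0^12t\,\nu(t)^2\,dt\le n^\top y=\int_0^1\nu(t)\,dt.\tag{3}$$

**Part (a).** Take $y=x$. Temporarily reorder the sources so that $x$ is nonincreasing, and let $H'$ be the sum defining $H$ in this order. The integral on the left of (3) equals $\sum_i(N_i^2-N_{i-1}^2)x_i^2$. By Cauchy–Schwarz,

$$(n^\top x)^2\le H'\sum_i(N_i^2-N_{i-1}^2)x_i^2\le H'\,n^\top x/r.$$

Hence $r\le H'R_{\rm wt}$.

To see that $H'\le H$, consider adjacent sources of sizes $a\le b$, preceded by total size $P>0$, and put $w=2P+a+b$. Placing $a$ first rather than second changes the sum by

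$$\Big(\frac a{w-b}+\frac b{w+a}\Big)-\Big(\frac b{w-a}+\frac a{w+b}\Big)=\frac{2ab}{w^2-b^2}-\frac{2ab}{w^2-a^2}\ge0.$$

So increasing order maximizes the sum. The logarithmic bound on $H$ follows by taking $z=N_i/N_{i-1}$, for $i\ge2$, in

$$\frac{z-1}{z+1}\le\frac12\ln z\qquad(z\ge1).\tag{4}$$

**Part (b).** Take $\Sigma$ diagonal with $\Sigma_{ii}=(N_i+N_{i-1}-n_1)/(n_1n_i)$. Inverse-variance weighting gives

$$1/R_{\rm wt}=\sum_i(\Sigma_{ii}+1/n_i)^{-1}=n_1H.$$

For any cluster $C$,

$$n_1\,n(C)^2R(C)=\sum_{i\in C}n_i(n_i+2N_{i-1})\ge n(C)^2.$$

Thus $R_{\rm pool}=R(\{1\})=1/n_1$, and $\rho=H$.

**Part (c).** If $\kappa=0$ then $\rho=1$, so assume $\kappa>0$. Write $x=x'+x''$, where $x'$ keeps the coordinates above $1/V$.

For $y=x'$, the function $\nu$ is constant on $[0,1/V]$. We may therefore replace $2t$ by $1/V$ on that interval in (3). The reciprocal of the modified weight function integrates to $1+\frac12\ln V$. Cauchy–Schwarz then gives

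$$R_{\rm pool}\,n^\top x'\le1+\tfrac12\ln V.$$

Next let $\sigma=n^\top x''$. If $\sigma>0$, put $\beta_m=n_mx_m''/\sigma$. Then $\beta_m\le n_m/(V\sigma)$, and (2) gives $\|\beta\|_\Sigma^2\le1/\sigma$. Lemma 1 yields $R_{\rm pool}\,\sigma\le2$, which also holds if $\sigma=0$. Adding the two bounds gives $\rho\le3+\frac12\ln V$.

For the lower bound, use part (b) with unit sizes and $M=\lfloor\kappa/2\rfloor+1$. Then $\Sigma_{ii}=2(i-1)\le\kappa$ and $H\ge\frac12\ln(2M+1)\ge\frac12\ln V$. ∎

## Appendix C: Proof of Proposition 2

Replacing $(n,\Sigma)$ by $(n/c,\,c\Sigma)$ preserves the strength and all risk ratios. In this appendix and the next, we therefore take equal sizes to be 1.

**Upper bound.** Let $\beta$ be optimal. Put $x_m=\beta_m/n_m$ and $e=\sum_mn_m(x_m-1/N)^2$, so that

$$R_{\rm wt}=\|\beta\|_\Sigma^2+1/N+e.$$

If $e=0$, then $\beta$ pools all locations and $\rho=1$. Assume $e>0$, which forces $\tau>0$.

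Fix $u\in(0,1]$ and set $t=1/N+e(1+u)/(4u)$. Since $(z-c)_+\le z^2/(4c)$ for $c>0$, the mass above the cap $t$ is

$$p=\sum_mn_m(x_m-t)_+\le\frac{e}{4(t-1/N)}=\frac u{1+u}.$$

Define $\beta'\in\Delta$ by $\beta'_m=n_m\min(x_m,t)/(1-p)$. Then $\beta'_m\le(1+u)tn_m$. By the triangle inequality,

$$\|\beta'\|_\Sigma\le\frac{\|\beta\|_\Sigma+\tau p}{1-p}\le(1+u)\|\beta\|_\Sigma+\tau u.$$

Lemma 1 now gives

$$R_{\rm pool}\le\big(2\|\beta\|_\Sigma+\tau u\big)^2+\frac{2V}N+\frac{V(1+u)^2}{4u}\,e.\tag{5}$$

Choose $u=\min\{1,V/(4\Gamma)\}$, so that $\tau^2u^2\le\Gamma/N$. By Cauchy–Schwarz, the first term of (5) is at most $(4+\Gamma)(\|\beta\|_\Sigma^2+1/N)$. The coefficient of $e$ is $V$ if $u=1$, and $\Gamma+V/2+Vu/4$ otherwise. Hence $R_{\rm pool}\le(\Gamma+4+2V)R_{\rm wt}$, as claimed.

For unit sizes we may instead take $u=R_{\rm wt}^{1/3}\le1$. The three terms of (5) are then at most $5V$, $2V$ and $V$ times $R_{\rm wt}^{2/3}$. This proves the $G^{2/3}/(8V)$ bound, with $G=1/R_{\rm wt}$.

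**Lower bound.** Let $\epsilon=V/(2\Gamma)$. If $\epsilon>1/8$, then $\Gamma<4V$ and there is nothing to prove. Assume $\epsilon\le1/8$ and put $h=M\epsilon^2/2$. The definition of $\Gamma$ gives

$$\kappa\epsilon h=V,\qquad h\ge\frac1\epsilon\ge8,\qquad\frac\Gamma M=\frac{\kappa\epsilon^2}4=\frac{V\epsilon}{4h}.\tag{6}$$

Split the sources into a group $\mathcal A$ of size $a=\lfloor(h-\epsilon)/(1+\epsilon)\rfloor$ and a group $\mathcal B$ of size $b=M-1-a$. Using $1\le\epsilon h$,

$$a\ge\frac{h-1-2\epsilon}{1+\epsilon}\ge(1-2\epsilon)h,\qquad b\ge M-2h=(1-\epsilon^2)M.$$

For $z\in\mathbb R^M$ with totals $i$ on $\mathcal A$ and $j$ on $\mathcal B$, define

$$\|z\|_\Sigma^2=\kappa\Big[(\epsilon j-i)^2+(1-\epsilon^2)\Big(\sum_{m\in\mathcal B}z_m^2-\frac{j^2}b\Big)\Big].$$

This form is positive semidefinite, does not involve the target, and has diagonal entries at most $\kappa$.

Spread weight $\epsilon/(1+\epsilon)$ evenly on $\mathcal A$ and $1/(1+\epsilon)$ evenly on $\mathcal B$. The shift term vanishes, so

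$$R_{\rm wt}\le\frac{1/b+\epsilon^2/a}{(1+\epsilon)^2}\le\frac{(1+2\epsilon^2)+(2+6\epsilon)}{M(1+\epsilon)^2}\le\frac3M.$$

Now take a cluster with $i$ members of $\mathcal A$ and $j$ members of $\mathcal B$. Put $s=1+i+j$ and $w=\epsilon j-i$. Then

$$(1+\epsilon)j=s-1+w,\qquad w=\epsilon(s-1)-(1+\epsilon)i\ge\epsilon s-h.$$

The first identity gives

$$s^2R(C)\ge s+\kappa\big[w^2+(1-\epsilon)(s-1+w)-s^2/b\big].$$

Since $w^2+(1-\epsilon)w\ge w_+^2-\frac14$, it follows that

$$R(C)+\frac\kappa b\ge\kappa\Big(\epsilon-\frac hs\Big)_+^2+\frac Vs\Big(1-\epsilon-\frac5{4s}\Big).\tag{7}$$

There are three cases.

- If $s=1$, then $R(C)=1$.
- If $2\le s<5/(4\epsilon)$, the right side of (7) is at least $V/(4s)\ge V\epsilon/5$. By (6), this is at least $3\Gamma/M$.
- If $s\ge5/(4\epsilon)$, use $z_+^2\ge\epsilon z-\epsilon^2/4$ and (6). The right side of (7) is at least
$$(1-2\epsilon)\Big[\frac34\kappa\epsilon^2-\frac{\kappa\epsilon h}s+\frac Vs\Big]=\frac{3(\Gamma-V)}M.$$

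Since $\kappa/b\le3V/M$, we obtain $R_{\rm pool}\ge\min\{1,\,3(\Gamma-2V)/M\}$. Dividing by $R_{\rm wt}\le3/M$ completes the proof. ∎

## Appendix D: Proof of Proposition 3

Extend the risk to nonzero $x\ge0$ by $R(x)=(\|x\|_\Sigma^2+\|x\|_2^2)/\|x\|_1^2$. Up to scale, the $k$-ensembles are the vectors $\sum_{l\le k}c_l\mathbf 1_{C_l}$ with $c_l\ge0$.

*Raising the target* means replacing $x_1$ by $\max_mx_m$. This preserves $\|x\|_\Sigma$, at most doubles $\|x\|_2^2$, and does not decrease $\|x\|_1$. It therefore at most doubles the risk. Afterwards, every nonempty upper level set is a cluster.

**Upper bound for every rank.** Let $x\in\Delta$ be optimal, and write $R=R_{\rm wt}\ge1/M$ and $r=M^{1/(2k+1)}$. Set $t_0=0$ and $t_j=Rr^j$ for $1\le j\le k$. Let $y_m=\min(x_m,t_k)$. The removed mass satisfies

$$p\le\frac{\|x\|_2^2}{4t_k}\le\frac1{4r^k},$$

so $p\le1/4$ and $p^2\le rR/16$.

Round each $y_m\in[t_{j-1},t_j]$ independently to an endpoint $Y_m$ with mean $y_m$. Then $EY_m^2\le t_jy_m\le t_1y_m+ry_m^2$, so $E\|Y\|_2^2\le2rR$. Consequently,

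$$E\big[\|Y\|_\Sigma^2+\|Y\|_2^2\big]\le(\sqrt R+\sqrt\kappa\,p)^2+2VrR\le4VrR,\qquad E\|Y\|_1^2\ge\frac9{16}.$$

Some nonzero realization thus has risk at most $8VrR$. It takes at most $k$ positive values, so raising the target turns it into a $k$-ensemble. This gives $\rho_k\le16Vr$.

**Upper bound for $k>d$.** Raise the target in the optimal vector, normalize, and sort. We obtain $x\in\Delta$ with $x_1\ge\dots\ge x_M$ and $R(x)\le2R_{\rm wt}$. Put $x_{M+1}=0$, $C_j=\{1,\dots,j\}$ and $\alpha_j=j(x_j-x_{j+1})$. Then $x=\sum_j\alpha_j\beta(C_j)$ and $\sum_j\alpha_j=1$.

Write $\Sigma=\Phi^\top\Phi$, where $\Phi$ has $d$ rows. Minimize $\sum_j\alpha'_j/\sqrt j$ over $\alpha'\ge0$, subject to

$$\sum_j\alpha'_j=1,\qquad\sum_j\alpha'_j\Phi\beta(C_j)=\Phi x.$$

An optimal vertex has at most $d+1$ nonzero entries. The corresponding ensemble $x'$ satisfies $\|x'\|_\Sigma=\|x\|_\Sigma$ and

$$\|x'\|_2\le\sum_j\frac{\alpha'_j}{\sqrt j}\le\sum_j\frac{\alpha_j}{\sqrt j}=\sum_jx_j\big(\sqrt j-\sqrt{j-1}\big)\le\|x\|_2\sqrt{1+\tfrac14\ln M}.$$

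The last step uses Cauchy–Schwarz and (4) with $z=\sqrt{j/(j-1)}$ for $j\ge2$. Hence $\rho_{d+1}\le2+\frac12\ln M$.

**Lower bound for $k\le d$.** Let $M$ be large enough that $r=\lfloor(M/2)^{1/(2k+1)}\rfloor\ge2$, and put $s=r^{2k+1}$. Form disjoint groups of sources $G_1,\dots,G_k$ with $|G_j|=s/r^{2j}$. Together with the target, they contain at most $r^{2k}$ locations. The remaining locations form $G_0$, so $|G_0|\ge s$.

Let $\mu_j$ be the total of $x$ on $G_j$, and define

$$\|x\|_\Sigma^2=\kappa\sum_{j=1}^k(\mu_j-r^{-j}\mu_0)^2.$$

This form has rank $k$ and strength at most $\kappa$. Spreading mass $r^{-j}$ evenly on each $G_j$, for $0\le j\le k$, shows that $R_{\rm wt}\le(k+1)/s$.

Let $\delta=\min\{\kappa/16,\,1/(256k)\}$. Suppose that a $k$-ensemble $x\in\Delta$ has $R(x)\le\delta r/s=\delta r^{-2k}$. Cauchy–Schwarz gives $1-\mu_0\le r^k\|x\|_2\le1/2$. The shift term gives $|\mu_j-r^{-j}\mu_0|\le r^{-k}/4$. Therefore $\mu_j\ge r^{-j}/4$ for $0\le j\le k$.

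Entries larger than $16\delta r^{j+1}/s$ have total mass at most $r^{-j}/16$, because $\|x\|_2^2\le\delta r/s$. For $j\ge1$, the entries in $G_j$ smaller than $r^j/(8s)$ have total mass at most $r^{-j}/8$. So $x$ has positive entries $\xi_0,\dots,\xi_k$ with

$$\xi_j\le\frac{16\delta r^{j+1}}s\quad(j\ge0),\qquad\xi_j\ge\frac{r^j}{8s}\quad(j\ge1).$$

In particular, $\xi_{j+1}/\xi_j\ge1/(128\delta)>k$.

On the other hand, every positive entry of $x=\sum_{l\le k}c_l\mathbf 1_{C_l}$ lies in $[c_l,kc_l]$, where $c_l$ is the largest coefficient contributing to it. Two of the $k+1$ numbers $\xi_j$ must lie in the same such interval, a contradiction. Hence $\rho_k\ge\delta r/(k+1)$.

**Lower bound for $k>d$.** A rank-one shift suffices. Choose $L=\lfloor\sqrt M\rfloor$ sources $m_1,\dots,m_L$, and put $h=\sum_{i\le L}1/i$ and $p=\sqrt{h/M}$. Let $\mu$ be the total of $x$ on the other $b=M-1-L$ sources. Take $M$ large enough that $b\ge M/2$ and $p\sqrt{L+1}\le1/2$. The form

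$$\|x\|_\Sigma^2=\kappa\Big(\sum_{i\le L}\frac{x_{m_i}}{\sqrt i}-p\mu\Big)^2$$

has strength at most $\kappa$. Setting $x_{m_i}=p/(h\sqrt i)$ and giving weight $1/b$ to each other source makes it vanish. Thus $R_{\rm wt}\le1/b+p^2/h\le3/M$.

Let $\delta=\min\{\kappa/32,\,1/(64k^2)\}$. Suppose that a $k$-ensemble $x\in\Delta$ has $R(x)\le\delta p^2$. Then $1-\mu\le\sqrt{L+1}\,\|x\|_2\le1/2$. Since $c_l\sqrt{|C_l|}\le\|x\|_2$ for each $l$,

$$\sum_{i\le L}\frac{x_{m_i}}{\sqrt i}\le\sum_{l\le k}2c_l\sqrt{|C_l|}\le2k\|x\|_2\le\frac p4.$$

Therefore $\|x\|_\Sigma^2\ge\kappa p^2/16>\delta p^2$, a contradiction. Hence $\rho_k\ge\delta h/3\ge(\delta/6)\ln M$. ∎

## Appendix E: Proof of Proposition 4

**Part (a).** Step 2 of Algorithm 1 is a convex quadratic program, which can be solved exactly in polynomial time [17]. For each cluster $C$, the pair $(\beta(C),1/n(C))$ is feasible and has value $R(C)+\kappa/n(C)\le VR(C)$. Lemma 1 gives the claim.

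**Part (b).** We use the hardness of Label Cover [18, 19], in the biregular form obtained from [20].

> For every $\delta>0$ there is a $q$ for which the following problem is NP-hard. The input is a biregular bipartite graph $(U,W,E)$ with a map $\pi_e:[q]\to[q]$ on each edge. A labeling $f$ satisfies $e=(u,w)$ if $\pi_e(f(u))=f(w)$. Distinguish the case that some labeling satisfies all edges from the case that every labeling satisfies at most a fraction $\delta$ of them.

We may assume that all vertices have the same degree $D$. To arrange this, replace each vertex of $U$ by $|W|$ copies and each vertex of $W$ by $|U|$ copies, and join all copies along each edge. The best satisfiable fraction is unchanged, as one sees by choosing a random copy of each vertex.

Fix $\eta<1/(3V)$ with $1/\eta$ a positive integer. Put $\delta=\eta^4/8$ and $\kappa'=\kappa/(1+\eta+\eta^2)$. Let $s$ be the number of vertices. By taking disjoint copies, assume that $\eta s$ is a positive integer and $s\ge16V/(\kappa'\eta^4)$.

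*Construction.* All sizes are 1. The locations are the target, one source $(v,a)$ for each vertex $v$ and label $a$, and $\eta s$ extra sources. For a vector $z$, let $\ell_v=\sum_az_{v,a}$ and $j=\sum_v\ell_v$, and let $i$ be the total on the extra sources. For each edge $e=(u,w)$, put

$$P_e=\sum_{b\in[q]}\Big(\sum_{a:\pi_e(a)=b}z_{u,a}-z_{w,b}\Big)^2+\eta(\ell_u^2+\ell_w^2).$$

Define

$$\|z\|_\Sigma^2=\kappa'\Big[\frac1D\sum_eP_e+(\eta j-i)^2\Big].$$

This is a shift matrix, and it is computable in polynomial time. Its diagonal entries are $\kappa$ on the label sources and $\kappa'$ on the extra sources.

*Completeness.* Given a labeling that satisfies every edge, pool the target, the $s$ chosen labels and all extra sources. For the indicator vector of this cluster, $\eta j=i$ and every $P_e=2\eta$. There are $sD/2$ edges, so

$$R_{\rm pool}\le(1+\kappa\eta)/s.$$

*Soundness.* Suppose every labeling satisfies at most a fraction $\delta$ of the edges. Let $z=\mathbf 1_C$ for any cluster $C$, so that each vertex $v$ receives a list of $\ell_v$ labels.

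Call an edge *exceptional* if both its lists have length at most $2/\eta$ and together contain a satisfying pair. Choosing a random label from each nonempty list satisfies such an edge with probability at least $\eta^2/4$. So at most a fraction $4\delta/\eta^2$ of the edges are exceptional.

Every other edge has $P_e\ge\ell_u+\ell_w$, for one of two reasons.

- If its lists contain no satisfying pair, the two nonnegative integer vectors compared in $P_e$ have disjoint supports. Their squared distance is then at least $\ell_u+\ell_w$.
- If $\max(\ell_u,\ell_w)>2/\eta$, then $\eta\max(\ell_u,\ell_w)^2\ge\ell_u+\ell_w$.

An exceptional edge has $P_e\ge0$ and $\ell_u+\ell_w\le4/\eta$. Therefore

$$\frac1D\sum_eP_e\ge j-\frac s2\cdot\frac{4\delta}{\eta^2}\cdot\frac4\eta=j-\eta s.\tag{8}$$

Let $c=|C|=1+i+j\le j+2\eta s$. There are three cases.

- If $c\le s/V$, then $R(C)\ge1/c\ge V/s$.
- If $j\ge(1+\eta)s$, then $\eta j-i\ge\eta^2j/2$ and $c\le2j$. Hence $R(C)\ge\kappa'\eta^4/16\ge V/s$.
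- Otherwise $s/V<c\le(1+3\eta)s$, and the right side of (8) is at least $c-3\eta s\ge(1-3\eta V)c$. Hence
$$R(C)\ge\frac{1+\kappa'(1-3\eta V)}{(1+3\eta)s}.$$

The last bound is at most $V/s$, so it holds in all three cases. Its ratio to the completeness bound tends to $V=1+\kappa$ as $\eta\to0$. Choosing $\eta$ so that this ratio exceeds $1+\kappa-\varepsilon$ completes the proof. ∎
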